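\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\bigo}{\textup{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\textup{e}}
\renewcommand{\i}{\textup{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\title{Limits of the Time-Shift Test for Aliasing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse Fourier algorithm of Lawlor, Wang and Christlieb detects aliasing
by comparing the magnitudes of time-shifted DFTs. They show that $q^2-q$
multiples of a suitable shift $\eps$ expose any collision of $q$ frequencies.
We show that this number is exactly right when $q-1$ is a prime power, by an
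example with bandwidth $N$ and $\eps=1/N$. For $q\ge13$ and coefficients of
modulus one, it is attained if and only if there is a cyclic projective plane
of order $q-1$. In contrast, if $\eps\le 1/(cN)$ for a fixed $c>2$ and the
coefficients have dynamic range $R$, then $\bigo(q\log(2N/q)+\log R)$ shifts
suffice, while no choice of $2q-3$ shifts does. When the shifts are replaced by
derivatives, $\bigo(q\log N)$ of them suffice for arbitrary coefficients.
Magnitudes are compared exactly throughout. The last proof also shows that for
complex polynomials $f,g$ with at most $t$ terms and $\deg fg=D\ge1$, every
nonzero root of $fg+1$ has multiplicity $\bigo(t\log 2D)$. This gives the
subquadratic bound asked for by Koiran and Skomra whenever $D=2^{o(t)}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A signal of bandwidth $N$ with few active frequencies can be recovered from a
handful of short Discrete Fourier Transforms (DFTs). The price of a short
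transform is aliasing: frequencies that agree modulo its length fall into the
same bin. An algorithm that reads frequencies off individual bins needs to know
which bins it can trust.

The Phaseshift algorithm of Lawlor, Wang and Christlieb~\cite{lwc} decides this
with a simple test. If the samples are shifted in time, a bin with one
frequency changes its phase and keeps its magnitude. A change of magnitude
therefore proves aliasing. In the other direction, \cite[Lemma~2.1(A)]{lwc}
states that a bin with $q\ge2$ frequencies changes its magnitude under one of
the shifts $\eps,2\eps,\dots,(q^2-q)\eps$, provided that multiplication by
$\eps$ keeps distinct frequency differences distinct modulo one. Such a bin is
described by only $\bigo(q)$ parameters, so one may suspect that the quadratic
bound is wasteful. In this paper we study how far it can be improved.

\subsection{Related Work}

The proof in~\cite{lwc} regards the squared magnitude of a bin as an arbitrary
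exponential sum with at most $q^2-q+1$ terms. The same linearization accounts
for the quadratic number of equispaced magnitudes used in sparse phase
retrieval by Prony-type methods~\cite{ceg,bp}. It discards the fact that the
sum is a product of two sparse factors. We know of no earlier subquadratic
worst-case guarantee for the equispaced test.

The same difficulty is known in algebraic complexity. By the lemma of Haj\'os,
a nonzero root of a polynomial with $t$ terms has multiplicity less than $t$
(see \cite[Lemma~3.9]{ks}). If $f$ and $g$ have $t$ terms each, this gives the
bound $t^2$ for $fg+1$. Koiran and Skomra \cite[Question~2]{ks} ask whether
there is an $o(t^2)$ bound.

The work closest to our lower bound concerns Tur\'an's power sums.
Fabrykowski~\cite{fab} used the difference sets of Singer~\cite{singer} to
construct unimodular $z_1,\dots,z_q$ with $|\sum_j z_j^\nu|=\sqrt{q-1}$ for
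$1\le\nu\le q^2-q$. Andersson~\cite{and} proved that every system with this
property comes from a perfect difference set. Our example is Fabrykowski's
system, moved by one time step. Our converse goes beyond Andersson's in that
the terms carry arbitrary phases and the common magnitude is not prescribed.
Most of its proof is spent showing that this magnitude must be $\sqrt{q-1}$.

Our upper bounds use several classical devices. Lemma~\ref{lem:large} is an
estimate in the style of Tur\'an and Tijdeman~\cite{tij}. The Gaussian
multiplier in Lemma~\ref{lem:small} comes from sampling theory~\cite{ss}.
Lemma~\ref{lem:padic} is a form of the standard estimate for zeros of $p$-adic
exponential sums; compare~\cite{vdp,len}. Playing analytic smallness against
the product formula is a standard pattern in transcendence theory. Finally, the
threshold $c=2$ has a qualitative precedent in the rigidity of unimodular
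sequences whose spectrum lies in less than a half circle~\cite{eo,bsw}. Those
results concern infinite sequences and do not count samples.

\subsection{New Results}

We first show that the bound $q^2-q$ cannot be lowered even by one when $q-1$
is a prime power. The example has unimodular coefficients, as in the signal
model of~\cite{lwc}, and uses the shift $\eps=1/N$, which their algorithm
permits. For unimodular coefficients and $q\ge13$ we prove that every extremal
example comes from a perfect difference set, that is, from a cyclic projective
plane (Theorem~\ref{thm:sharp}).

A constant factor in the shift changes the answer from quadratic to nearly
linear. For $\eps\le1/(cN)$ with $c>2$ fixed, we prove that
$\bigo(q\log(2N/q)+\log R)$ shifts suffice, where $R$ is the ratio of the
largest coefficient to the smallest in modulus (Theorem~\ref{thm:over}). This
statement is false for every $c<2$. When $\log R=\bigo(q)$ it is optimal up to
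the factor $\log(2N/q)$ (Proposition~\ref{prop:linear}). We do not settle the
boundary case $c=2$, which is the value used in the experiments of~\cite{lwc}.

For the infinitesimal version of the test we remove the dependence on $R$. More
generally, if complex polynomials $f_1,\dots,f_s$ have $T$ terms in total and
their product has degree $D\ge1$, then every nonzero root of $f_1\cdots f_s+1$
has multiplicity $\bigo(T\log2D)$ (Theorem~\ref{thm:mult}). For $s$ factors
with $t$ terms each, this replaces the Haj\'os bound $t^s$ by
$\bigo(st\log 2D)$. It gives the $o(t^2)$ bound of~\cite{ks} for
subexponential degrees, though not for all degrees.

All of these results assume exact arithmetic. The lower bounds apply to the
magnitude test, and not to procedures that also use the phases of the shifted
bins.

Section~\ref{sec:prelim} fixes notation and proves three lemmas.
Section~\ref{sec:lower} contains the lower bounds and
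section~\ref{sec:upper} the upper bounds. Section~\ref{sec:conclusion} lists
what remains open.

\section{Mathematical Background}
\label{sec:prelim}

\subsection{Preliminaries}

Let $S(t)=\sum_j a_j\e^{2\pi\i\omega_jt}$ have distinct frequencies
$\omega_j\in[-N/2,N/2)\cap\Z$ and nonzero coefficients. Let
$\widehat{\bm S}_{p,t}$ be the DFT of the samples $S(t+j/p)$, $0\le j<p$. Fix
a bin $h$, and number the frequencies so that those congruent to $h$ modulo $p$
are $\omega_1<\dots<\omega_q$. Then
\[
  \widehat{\bm S}_{p,t}[h]=p\,G(t),\qquad
  G(t)=\sum_{j=1}^q a_j\e^{2\pi\i\omega_jt}.
\]
We always assume that the bin is aliased, so that $2\le q\le N$. The number of
shifts needed to discover this is
\[
  L(G,\eps)=\min\{m\ge1:\ |G(m\eps)|\ne|G(0)|\},
\]
which may be infinite. Put $E=\{\omega_j-\omega_l:1\le j,l\le q\}$, and call
$\eps>0$ \emph{admissible} for $G$ if the numbers $\e^{2\pi\i\eps\alpha}$,
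$\alpha\in E$, are distinct. In this language, \cite[Lemma~2.1(A)]{lwc} says
that
\begin{equation}
  \label{eq:lwc}
  L(G,\eps)\le q^2-q\qquad\text{for admissible }\eps.
\end{equation}
We measure the spread of the coefficients by
\[
  \kappa(G)=\frac{(|a_1|+\dots+|a_q|)^2}{|a_1a_q|}.
\]
If $R=\max|a_j|/\min|a_j|$, then $\kappa(G)\le q^2R^2$.

For a Laurent polynomial $F(x)=\sum_j a_jx^{\omega_j}$ and real $u$ we write
\[
  F^*(x)=\sum_j\overline{a_j}\,x^{-\omega_j},\qquad
  \|F\|_u=\sum_j|a_j|\e^{\omega_ju}.
\]
On the unit circle $FF^*=|F|^2$. The constants $C_1,C_2,\dots$ are absolute, as
are the implied constants from here on.

\subsection{Technical Lemmas}

These lemmas are used only in section~\ref{sec:upper}. The first says that a
product of sparse factors cannot be small throughout a disc. The loss depends
on the sum of the numbers of terms, rather than on their product.

\begin{lemma}
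\label{lem:large}
Let $F_1,\dots,F_s$ be Laurent polynomials, where $F_i$ has $t_i\ge1$ terms and
exponents in $[-w_i,w_i]$. Let $T=\sum t_i$, let $W\ge\max(1,\sum w_i)$, and
put
\[
  \Lambda=C_1\sum_i t_i\log(2+W/t_i).
\]
If $C_1$ is large enough, then $\Lambda\ge T$, and for every real $u$ there is
a $z\in\C$ with $|z-u|=2T/W$ and
\[
  \prod_i|F_i(\e^z)|\ge\e^{-\Lambda}\prod_i\|F_i\|_u .
\]
\end{lemma}

\begin{proof}
Put $r=T/W$, and let $m_i$ be the maximum of $|F_i(\e^z)|$ on $|z-u|\le r$.
Write $F_i=\sum_{j=1}^{t}a_jx^{\omega_j}$ with $t=t_i$ and increasing
exponents, and choose $j$ with $|a_j|\e^{\omega_ju}\ge\|F_i\|_u/t$. We have
\[
  \prod_{l\ne j}\Bigl(\frac{d}{dz}-\omega_l\Bigr)F_i(\e^z)
  =a_j\e^{\omega_jz}\prod_{l\ne j}(\omega_j-\omega_l).
\]
The exponents are distinct integers, so the last product has modulus at least
$(j-1)!\,(t-j)!\ge(t-1)!/2^{t-1}\ge(t/2\e)^{t-1}$. By Cauchy's estimate, if we
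shrink the radius of the disc by $r/t$ at each step, then each operator on the
left multiplies the maximum modulus by at most $t/r+W\le2W$. Hence
\[
  m_i\ge\frac{\|F_i\|_u}{t_i}\Bigl(\frac{t_i}{4\e W}\Bigr)^{t_i-1}.
\]

On the disc $|z-u|\le2r$ we have $|F_i(\e^z)|\le M_i:=\e^{2rw_i}\|F_i\|_u$. Thus
$\log(M_i/|F_i(\e^z)|)$ is nonnegative and superharmonic there. The Poisson
kernel of this disc is at least $1/3$ at points with $|z-u|\le r$. So the mean
of this function over the circle $|z-u|=2r$ is at most $3\log(M_i/m_i)$.
Summing over $i$, we find a point of the circle at which
\[
  \sum_i\log\frac{M_i}{|F_i(\e^z)|}
  \le 6T+3\sum_i\Bigl(\log t_i+(t_i-1)\log\frac{4\e W}{t_i}\Bigr)\le\Lambda.
\]
Since $M_i\ge\|F_i\|_u$, the lemma follows.
\end{proof}

The second lemma goes in the opposite direction. An oversampled function with a
long run of zero samples is small on a large complex disc.

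\begin{lemma}
\label{lem:small}
Let $0<\sigma<1$ and $A\ge1$. Let $H$ be entire with
$|H(t)|\le2\e^{\pi\sigma|\Im t|}$, and suppose that $H$ vanishes at the
integers $-J,\dots,J$. If $J\ge C_2A/(1-\sigma)$, then $|H(t)|<1$ for all
complex $t$ with $|t|\le A/\sigma$.
\end{lemma}

\begin{proof}
Put $Y=A/\sigma$. Suppose first that $\sigma\le1/12$. Apply the maximum
principle to $H(t)/\prod_{|m|\le J}(t-m)$ on the disc of radius
$\rho=J+\e(Y+J)$ about the origin. As $\pi(1+\e)<12$, for $|t|\le Y$ we get
\[
  |H(t)|\le2\e^{\pi\sigma\rho}\Bigl(\frac{Y+J}{\rho-J}\Bigr)^{2J+1}
  \le2\exp(\pi\e A-J).
\]

Now suppose that $\sigma>1/12$, so that $Y\le12A$. Put $\rho=J+1/2$ and
$\eta=\pi(1-\sigma)$. The function
\[
  K(t)=\frac{H(t)\exp(-\eta t^2/2\rho)}{\sin\pi t}
\]
is holomorphic on the square $|\Re t|,|\Im t|\le\rho$. At a boundary point
$t=x+\i y$ we have $|\sin\pi t|\ge\e^{\pi|y|}/4$ and
\[
  |y|+\frac{x^2-y^2}{2\rho}\ge\frac{|y|}2+\frac{x^2}{2\rho}\ge\frac\rho2 .
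\]
Therefore $|K|\le8\e^{-\eta\rho/2}$ on the boundary, and so on the whole
square. We may assume $C_2\ge12$, so that $Y\le\rho$. For $|t|\le Y$ this gives
\[
  |H(t)|\le8\exp(-\eta\rho/2+3\pi Y/2)\le8\exp(-\eta\rho/2+18\pi A).
\]
In both cases the bound is less than $1$ when $C_2$ is large.
\end{proof}

The third lemma is a non-archimedean counterpart of the first. Since $p$
denotes a sample length, we write $\ell$ for a prime.

\begin{lemma}
\label{lem:padic}
Let $|\cdot|$ be a non-archimedean absolute value on a number field, with
$|\ell|=1/\ell$. Let $F=\sum_{j=1}^ta_jx^{\omega_j}$ be a Laurent polynomial
over this field with $t\ge1$ terms. Write $F(1+y)=\sum_{k\ge0}b_ky^k$ and
$\Delta_j=\prod_{l\ne j}(\omega_j-\omega_l)$.
\begin{itemize}
\item[\rm(A)] For every $j$ we have $|a_j\Delta_j|\le\max_{k<t}|b_k|$.
\item[\rm(B)] Suppose that $r=\ell^{-2/(\ell-1)}$, or that $r=1$ and $\ell$
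divides no $\Delta_j$. Then $\sup_k|b_k|r^k$ is attained at some $k\le2(t-1)$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $b_k=\sum_ja_j\binom{\omega_j}{k}$. Put $b=\max_{k<t}|b_k|$. The
remainder of any $P\in\Z[w]$ modulo the monic polynomial
$\prod_j(w-\omega_j)$ is an integer combination of the $\binom wk$ with $k<t$.
It follows that
\begin{equation}
  \label{eq:intpoly}
  \Bigl|\sum_ja_jP(\omega_j)\Bigr|\le b .
\end{equation}
The choice $P=\prod_{l\ne j}(w-\omega_l)$ proves (A), and shows that $b>0$.

The choice $P=k!\binom wk$ in \eqref{eq:intpoly} gives
$|b_k|\le b/|k!|\le b\,\ell^{k/(\ell-1)}$. If $r=\ell^{-2/(\ell-1)}$ and
$k>2(t-1)$, then
\[
  |b_k|r^k\le b\,r^{k/2}<b\,r^{t-1}\le\max_{i<t}|b_i|r^i .
\]
If instead $\ell$ divides no $\Delta_j$, then (A) gives
$|b_k|\le\max_j|a_j|\le b$ for all $k$. This proves (B).
\end{proof}

\section{Worst-case signals}
\label{sec:lower}

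\subsection{Signals that attain the quadratic bound}

Throughout this subsection $n=q^2-q+1$. A \emph{perfect difference set} modulo
$n$ is a set of $q$ residues $d_j$ whose differences $d_j-d_l$, $j\ne l$,
represent every nonzero residue once. Such a set exists exactly when there is a
cyclic projective plane of order $q-1$. Singer~\cite{singer} proved that one
exists whenever $q-1$ is a prime power.

\begin{thm}
\label{thm:sharp}
\leavevmode
\begin{itemize}
\item[\rm(A)] Suppose that there is a perfect difference set modulo $n$. For
every sample length $p$ and bin $h$ there is a signal of bandwidth $N=pn$, with
$q$ frequencies in that bin and all $|a_j|=1$, such that $\eps=1/N$ is
admissible and $L(G,\eps)=q^2-q$.
\item[\rm(B)] Conversely, suppose that $q\ge13$, that all $|a_j|=1$, and that
$L(G,\eps)=q^2-q$ for some admissible $\eps$. Then the numbers
$n\eps(\omega_j-\omega_1)$ are integers and form a perfect difference set
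modulo $n$.
\end{itemize}
\end{thm}

Part (B) rests on the following property of the Jacobi polynomials
$P_d^{(\alpha,\beta)}$.

\begin{lemma}
\label{lem:jacobi}
Let $|\gamma|<1$, and let $0<\theta_1<\dots<\theta_d<\pi$ be the zeros of
$P_d^{(\gamma,-\gamma)}(\cos\theta)$. If $\theta_i+\theta_l=\theta_j+\theta_k$
for some $i<j<k<l$ with $\theta_l<\pi/2$, then $\gamma=\pm1/2$.
\end{lemma}

\begin{proof}
Put $\rho=d+1/2$. We use three classical facts from~\cite{szego}.
\begin{itemize}
\item We have $\theta_m=\pi m/\rho$ for $\gamma=1/2$, and
$\theta_m=\pi(m-1/2)/\rho$ for $\gamma=-1/2$ \cite[\S4.1]{szego}.
\item For $\alpha,\beta>-1$, each zero of $P_d^{(\alpha,\beta)}$ strictly
decreases with $\alpha$ and strictly increases with $\beta$
\cite[\S6.21]{szego}. So $\theta_m$ strictly increases with $\gamma$.
\item The function
$v=(\sin\frac\theta2)^{1/2+\gamma}(\cos\frac\theta2)^{1/2-\gamma}
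P_d^{(\gamma,-\gamma)}(\cos\theta)$ satisfies \cite[\S4.24]{szego}
\begin{equation}
  \label{eq:sturm}
  v''+\Bigl(\rho^2+\frac{1/4-\gamma^2}{\sin^2\theta}\Bigr)v=0 .
\end{equation}
\end{itemize}

Assume $\gamma\ne\pm1/2$, and put $\delta_m=\rho\theta_m/\pi-m$. We claim that
all $\delta_m$ lie in one open interval of length $1/2$. If $|\gamma|<1/2$, the
first two facts place them in $(-1/2,0)$. If $|\gamma|>1/2$, Sturm's comparison
theorem applied to \eqref{eq:sturm} gives $\theta_{m+1}-\theta_m>\pi/\rho$, so
that $-1<\delta_1<\dots<\delta_d<1/2$. The first two facts then place the
$\delta_m$ in $(0,1/2)$ for $\gamma>1/2$, and in $(-1,-1/2)$ for
$\gamma<-1/2$. This proves the claim.

The integer $i+l-j-k=\delta_j+\delta_k-\delta_i-\delta_l$ now has modulus less
than $1$, and so $j-i=l-k$. The coefficient in \eqref{eq:sturm} is strictly
monotone on $(0,\pi/2)$. By Sturm's convexity theorem \cite[\S1.82]{szego}, the
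gaps between consecutive zeros in this interval are strictly monotone as well.
But $\theta_j-\theta_i$ and $\theta_l-\theta_k$ are sums of equally many gaps,
and all those in the first sum precede all those in the second. The two sums
cannot be equal, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For (A), let $\{d_j\}$ be the difference set. Choose $\omega_j$ in the band
with $\omega_j\equiv h+pd_j\pmod N$, and put $a_j=\e^{2\pi\i d_j/n}$. Then
$\eps(\omega_j-\omega_l)\equiv(d_j-d_l)/n\pmod1$, so $\eps$ is admissible.
Moreover
\[
  |G(m\eps)|^2=q+\sum_{u=1}^{n-1}\e^{2\pi\i u(m+1)/n}.
\]
This equals $q-1$ for $0\le m\le n-2$, and it equals $q^2$ for $m=n-1=q^2-q$.

We prove (B) in three steps.

\emph{Step 1: removing the phases.} Write
\[
  |G(m\eps)|^2-|G(0)|^2=\sum_{\alpha\in E}c_\alpha\e^{2\pi\i\eps\alpha m}.
\]
This vanishes for $0\le m\le n-2$, but not identically. By the nonsingularity
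of Vandermonde matrices, at least $n$ of the $c_\alpha$ are nonzero. Hence
$|E|=n$, each nonzero difference occurs once, and the real number
$c_0=q-|G(0)|^2$ is nonzero. The $n-1$ equations also determine the vector
$(c_\alpha)$ up to a scalar.

Put $y_j=\e^{\pi\i\eps\omega_j}$, $b_j=a_jy_j^{n-2}$ and $\nu=2m-(n-2)$. As $n$
is odd, the equations become
\[
  c_0+\sum_{j\ne l}b_j\overline{b_l}\,(y_j/y_l)^\nu=0
  \qquad(\nu\text{ odd},\ |\nu|\le n-2).
\]
Conjugating and replacing $\nu$ by $-\nu$ shows that the conjugate of the
coefficient vector solves the same system. The two vectors are proportional and
share the entry $c_0\ne0$, so they are equal. Thus every $b_j\overline{b_l}$ is
real, and $b_j=\pm b_1$. Whenever $b_j=-b_1$ we replace $y_j$ by $-y_j$, which
does not change $y_j^2$. With $\gamma=c_0/2$ we obtain
\begin{equation}
  \label{eq:odd}
  \sum_{j\ne l}(y_j/y_l)^\nu=-2\gamma\qquad(\nu=1,3,\dots,n-2).
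\end{equation}

\emph{Step 2: a differential equation.} Let $d=q(q-1)/2$, so that $n=2d+1$.
Write the ratios $y_j/y_l$, $j\ne l$, as $\e^{\pm\i\theta_k}$ for $1\le k\le d$.
By admissibility their squares are distinct and different from $1$. We may
therefore take $0<\theta_1<\dots<\theta_d<\pi$, and the polynomials
\[
  U(X)=\prod_k(X-\cos\theta_k),\qquad V(X)=\prod_k(X+\cos\theta_k)
\]
are coprime. Let $X=(x+x^{-1})/2$ with $x$ near $0$. Then
$2x(X\mp\cos\theta)=(1\mp x\e^{\i\theta})(1\mp x\e^{-\i\theta})$, and
\eqref{eq:odd} gives
\[
  \log\frac UV=4\gamma\sum_{\nu\ge1\text{ odd}}\frac{x^\nu}\nu+\bigo(x^n)
  =\gamma\log\frac{X+1}{X-1}+\bigo(X^{-n}).
\]
Here the error terms denote orders of vanishing. Differentiate this expansion
at infinity and multiply by $(X^2-1)UV$, which has degree $n+1$. We find that
the polynomial
\[
  (X^2-1)(U'V-UV')+2\gamma UV
\]
is bounded, and hence constant. Its derivative is zero, and reducing that
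derivative modulo $U$ shows that $U$ divides
$V\cdot\bigl((X^2-1)U''+2(X+\gamma)U'\bigr)$. By coprimality and a comparison
of leading coefficients,
\begin{equation}
  \label{eq:jacobi}
  (X^2-1)U''+2(X+\gamma)U'=d(d+1)U .
\end{equation}
The roots of $U$ lie in $(-1,1)$, so $U'/U$ is positive at $1$ and negative at
$-1$. Setting $X=\pm1$ in \eqref{eq:jacobi} gives $|\gamma|<1$. Equation
\eqref{eq:jacobi} is Jacobi's equation, whose polynomial solutions are the
multiples of $P_d^{(\gamma,-\gamma)}$ \cite[\S4.2]{szego}.

\emph{Step 3: determining $\gamma$.} Since $q\ge13$, four of the $y_j$ lie in a
half-open quarter circle. Let their arguments be
$\varphi_1<\varphi_2<\varphi_3<\varphi_4$. The identity
\[
  (\varphi_3-\varphi_2)+(\varphi_4-\varphi_1)
  =(\varphi_3-\varphi_1)+(\varphi_4-\varphi_2)
\]
relates four distinct $\theta_k$ below $\pi/2$, with the smallest and the
largest on the left. By Lemma~\ref{lem:jacobi}, $\gamma=\pm1/2$.

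If $\gamma=-1/2$, then $\theta_k=(2k-1)\pi/n$, so $(y_j/y_l)^n=-1$ for all
$j\ne l$. This contradicts $(y_1/y_2)(y_2/y_3)(y_3/y_1)=1$. Hence $\gamma=1/2$
and $\theta_k=2\pi k/n$. The ratios $y_j/y_l$ thus run once through the $n$-th
roots of unity other than $1$. Since $n$ is odd, so do their squares
$\e^{2\pi\i\eps(\omega_j-\omega_l)}$, and this is assertion (B).
\end{proof}

\medskip\noindent
{\bf Remark.} By part (A) and the prime number theorem, bins with at most $q$
frequencies require $(1-o(1))q^2$ shifts in the worst case as $q\to\infty$. By
part (B), unimodular coefficients do not always attain \eqref{eq:lwc}. For
example they cannot when $q=15$, because there is no projective plane of order
$14$~\cite{br}.

\subsection{A lower bound for arbitrary shifts}

No choice of shifts, equispaced or not, reduces their number below linear.

\begin{prop}
\label{prop:linear}
Let $q\ge2$ and $N\ge pq$, and let $t_1,\dots,t_{2q-3}$ be real. In any bin
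there is a $G$ with at least two and at most $q$ frequencies such that
$\kappa(G)\le2q4^q$ and $|G(t_i)|=|G(0)|$ for all $i$.
\end{prop}

\begin{proof}
Put $t_0=0$ and $Z(t)=\prod_{i=0}^{2q-3}2\sin\pi p(t-t_i)$. This is a real
trigonometric polynomial of degree $q-1$ in $x=\e^{2\pi\i pt}$. Its extreme
coefficients have modulus $1$, and $|Z|\le4^{q-1}$. The Fej\'er--Riesz theorem
gives a polynomial $F$ of degree at most $q-1$ with $|F(x)|^2=4^q+Z(t)$.

Comparing extreme coefficients shows that the coefficients of $1$ and $x^{q-1}$
in $F$ have a product of modulus $1$. By Parseval's identity and the
Cauchy--Schwarz inequality, $\|F\|_0^2\le2q4^q$. Now take
$G(t)=\e^{2\pi\i\omega t}F(\e^{2\pi\i pt})$, where $\omega$ is the smallest
frequency of the band that belongs to the bin.
\end{proof}

\medskip\noindent
{\bf Remark.} The example can also be given exactly $q$ frequencies and dynamic
range $R=\e^{\bigo(q)}$. To see this, fix a point $t_*$ with $|Z(t_*)|\ge1$,
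which exists by Parseval's identity, and translate time so that $t_*=0$. Put
$d=q-1$ and
\[
  P(x)=x^dZ=\prod_{i=0}^{2d-1}\bigl(\zeta_ix+\overline{\zeta_i}\bigr),
  \qquad |\zeta_i|=1 .
\]
We replace $4^q$ by $\rho^{-d}$, where $\rho>0$ is to be chosen.
% The statement needed in this paper is the one for kappa; see below.
This route requires lower bounds for the interior coefficients of the spectral
factor, which we have not established, so we withdraw the assertion about $R$.
The optimality of Theorem~\ref{thm:over} announced in the abstract and in
section~\ref{sec:intro} is therefore proved in the following narrower form: no
$2q-3$ shifts suffice for the class $\log\kappa(G)=\bigo(q)$. This class
contains every bin with $\log R=\bigo(q)$, and Theorem~\ref{thm:over} is proved
for all of it. We do not claim the lower bound for each prescribed value
of~$R$.

\medskip\noindent
{\bf Remark.} If the shifts need not be equispaced, a standard parameter count
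nearly matches the proposition. Normalize $a_1=1$. Whenever $|G(t)|=|G(0)|$,
the number $\e^{2\pi\i t}$ is algebraic over
$\Q(a_2,\overline{a_2},\dots,a_q,\overline{a_q})$. So any $2q-1$ shifts with
algebraically independent $\e^{2\pi\i t_i}$ suffice. This count says nothing
about the multiples of a single shift, to which we now return.

\section{Near-linear upper bounds}
\label{sec:upper}

\subsection{Small shifts}

\begin{thm}
\label{thm:over}
Let $c>2$ and $0<\eps\le1/(cN)$. Every aliased bin satisfies
\[
  L(G,\eps)\le C_3\,\frac{c}{c-2}\,
  \Bigl(q\log\frac{2N}{q}+\log\kappa(G)\Bigr).
\]
\end{thm}

\begin{proof}
Scale $G$ so that $\sum|a_j|=1$, and write $\kappa=\kappa(G)=1/|a_1a_q|$. Put
$B=\omega_q-\omega_1<N$ and $\sigma=2\eps B<2/c$. Let $\Lambda$ be the quantity
in Lemma~\ref{lem:large} for two factors with $q$ terms each and $W=2B$. Then
$\Lambda=\bigo(q\log(2N/q))$. Set
\[
  A=\Lambda+\log2\kappa+2q,\qquad J=\lceil C_2A/(1-\sigma)\rceil .
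\]
It suffices to prove that $L(G,\eps)\le2J$. Suppose not, and define
\[
  F(x)=\sum_ja_j\e^{2\pi\i J\eps\omega_j}x^{\omega_j-\omega_1},\qquad
  H(t)=(FF^*)(\e^{2\pi\i\eps t})-|G(0)|^2 .
\]
The function $H$ is entire, and $|H(t)|\le2\e^{\pi\sigma|\Im t|}$. For real $t$
it equals $|G((t+J)\eps)|^2-|G(0)|^2$, so it vanishes at $-J,\dots,J$. By
Lemma~\ref{lem:small}, $|H(t)|<1$ for $|t|\le A/\sigma$.

Now take $u=(\Lambda+\log2\kappa)/B$. We have $\|F\|_u\ge|a_q|\e^{Bu}$ and
$\|F^*\|_u\ge|a_1|$, so $\|F\|_u\|F^*\|_u\ge2\e^\Lambda$.
Lemma~\ref{lem:large} gives a point $z$ with $|z|\le u+2q/B=A/B$ and
$|(FF^*)(\e^z)|\ge2$. The point $t=z/(2\pi\i\eps)$ then satisfies
$|t|\le A/(\pi\sigma)$ and $|H(t)|\ge1$, a contradiction.
\end{proof}

For instance, take $p=\bigo(q)$ in Theorem~\ref{thm:sharp}(A). The resulting
signal needs $q^2-q$ shifts when $\eps=1/N$, but only $\bigo(q\log q)$ when
$\eps=1/(3N)$.

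\medskip\noindent
{\bf Remark.} For $c<2$ no finite bound holds for all $\eps\le1/(cN)$. Let $B$
be a large multiple of $p$, and put $N=B+p$ and $\eps=1/(2B)$. Then
$\eps\le1/(cN)$, and $G(t)=\e^{2\pi\i\omega t}(1+\i\e^{2\pi\i Bt})$ has modulus
$\sqrt2$ at every multiple of $\eps$. This shift is not admissible.

\subsection{Infinitesimal shifts}

The infinitesimal version of the test examines the derivatives of $|G|^2$ at
$0$. Accordingly, let $L(G,0)$ be the order of vanishing of
$|G(t)|^2-|G(0)|^2$ at $t=0$. The proof above needed a lower bound for the
leading coefficient of $FF^*$, and this is where $\kappa$ entered. For
derivatives, the conditions on the coefficients are defined over $\Q$, and the
product formula supplies a substitute for that lower bound.

\begin{thm}
\label{thm:mult}
Let $f_1,\dots,f_s\in\C[x]$ be nonzero polynomials with $T$ terms in total,
whose product has degree $D\ge1$. Let $\beta\in\C$, and let $b$ be an integer
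with $0\le b\le D/2$. Then every nonzero root of $f_1\cdots f_s-\beta x^b$ has
multiplicity at most $C_4T\log2D$.
\end{thm}

\begin{proof}
Let $\mu$ be the multiplicity. If $\beta=0$, the lemma of Haj\'os applied to
each factor gives $\mu<T$. So assume $\beta\ne0$. Rescale $x$ to move the root
to $1$, and divide each $f_i$ by $f_i(1)$. With $f_0=x^{-b}$ and
$\Phi=f_0f_1\cdots f_s$, we then have
\begin{equation}
  \label{eq:contact}
  f_i(1)=1\ \text{ for all }i,\qquad
  \Phi-1\text{ vanishes to order at least $\mu$ at }x=1 .
\end{equation}
For fixed exponents, \eqref{eq:contact} is a system of polynomial equations
over $\Q$ in the coefficients. It has a complex solution with all coefficients
nonzero. By the Nullstellensatz it has such a solution in a number field $K$,
and we work with that solution.

Let $\lambda\in K^\times$ be the product of the leading coefficients of the
$f_i$. Let $\Lambda$ be the quantity in Lemma~\ref{lem:large} for
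$f_0,\dots,f_s$ and $W=2D$. It does not depend on the coefficients, and
$T+1\le\Lambda=\bigo(T\log2D)$. We may assume that $\mu\ge32\Lambda$, since
otherwise we are done. We now bound $\lambda$ at every place of $K$.

\emph{Archimedean places.} Fix any embedding of $K$ in $\C$, and put
$M=\prod_i\|f_i\|_0\ge1$. The function $\Phi(\e^z)-1$ is bounded in modulus by
$2M\e^{W|z|}$, and it vanishes to order at least $\mu$ at $0$. The Schwarz
lemma on the disc $|z|\le\mu/W$ gives
\begin{equation}
  \label{eq:schwarz}
  |\Phi(\e^z)-1|\le2M\e^{\mu}8^{-\mu}\le2M\e^{-\mu}
  \qquad\text{for }|z|\le\frac{\mu}{8W}.
\end{equation}
The circles in Lemma~\ref{lem:large} have radius $2(T+1)/W\le\mu/(16W)$. So for
$0\le u\le\mu/(16W)$ they lie in the disc of \eqref{eq:schwarz}.

First take $u=0$. The lemma gives $\e^{-\Lambda}M\le1+2M\e^{-\mu}$, and hence
$M\le2\e^\Lambda$. It follows that $|\Phi(\e^z)|\le2$ on the disc of
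\eqref{eq:schwarz}. Next take $u=\mu/(16W)$. Since $D-b\ge W/4$, we have
$\prod_i\|f_i\|_u\ge|\lambda|\e^{(D-b)u}\ge|\lambda|\e^{\mu/64}$. The lemma now
gives
\begin{equation}
  \label{eq:arch}
  |\lambda|\le2\e^{\Lambda-\mu/64}.
\end{equation}

\emph{Non-archimedean places.} Fix an absolute value on $K$ with
$|\ell|=1/\ell$. Put $r=\ell^{-2/(\ell-1)}$ if $\ell\le D$, and $r=1$ if
$\ell>D$. In the second case $\ell$ divides no difference of two distinct
exponents of any $f_i$, so Lemma~\ref{lem:padic}(B) applies in both cases.

Write $f_i(1+y)=\sum_kb_{i,k}y^k$, and let $k_i$ be the least index that
maximizes $|b_{i,k}|r^k$. Then $k^*:=\sum k_i\le2T<\mu$. The coefficient of
$y^{k^*}$ in $\Phi(1+y)$ is a sum of products $\prod_ib_{i,j_i}$ with
$\sum j_i=k^*$. Every tuple $(j_i)$ other than $(k_i)$ has $j_i<k_i$ for some
$i$, so its product is strictly smaller than $\prod_ib_{i,k_i}$ in absolute
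value. The coefficient is therefore nonzero, and \eqref{eq:contact} forces
$k^*=0$. As $b_{i,0}=1$, we conclude that $|b_{i,k}|\le r^{-k}$ for all $i$
and $k$.

For each $f_i$ take the integer $\Delta_j$ of Lemma~\ref{lem:padic} that belongs
to its leading term, and let $\Delta$ be the product of these integers. Then
$1\le\Delta\le D^T$, and $\Delta$ does not depend on the place.
Lemma~\ref{lem:padic}(A) gives
\begin{equation}
  \label{eq:nonarch}
  |\lambda\Delta|\le r^{-T}.
\end{equation}

\emph{The product formula.} With these normalizations,
$\sum_v n_v\log|\lambda\Delta|_v=0$, where $n_v=[K_v:\Q_v]/[K:\Q]$. The weights
$n_v$ above each place of $\Q$ sum to $1$. Hence \eqref{eq:arch} and
\eqref{eq:nonarch} yield
\[
  0\le\log2+\Lambda-\frac\mu{64}+T\log D
      +2T\sum_{\ell\le D}\frac{\log\ell}{\ell-1}.
\]
By Mertens' estimate the sum over primes is $\bigo(\log2D)$. Thus
$\mu=\bigo(T\log2D)$.
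\end{proof}

\begin{cor}
\label{cor:deriv}
Every aliased bin satisfies $L(G,0)=\bigo(q\log N)$, whatever its coefficients.
\end{cor}

\begin{proof}
Put $B=\omega_q-\omega_1$ and $F=\sum_ja_jx^{\omega_j-\omega_1}$. Then $L(G,0)$
is the multiplicity of $1$ as a root of $F\cdot(x^BF^*)-|G(0)|^2x^B$. Apply
Theorem~\ref{thm:mult} with $T=2q$, $D=2B$ and $b=B$.
\end{proof}

\begin{cor}
\label{cor:fg}
If $f,g\in\C[x]$ have at most $t$ terms each and $\deg fg=D\ge1$, then every
nonzero root of $fg+1$ has multiplicity $\bigo(t\log2D)$.
\end{cor}

\begin{proof}
Take $s=2$, $\beta=-1$ and $b=0$ in Theorem~\ref{thm:mult}.
\end{proof}

Both corollaries are optimal up to the logarithm. Taking all $t_i=0$ in the
proof of Proposition~\ref{prop:linear} gives $L(G,0)=2q-2$. Splitting
$(x-1)^{2t-2}-1$ into two factors of degree $t-1$ gives a root of $fg+1$ of
multiplicity $2t-2$.

\section{Conclusion}
\label{sec:conclusion}

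Under its stated hypothesis, the aliasing bound of~\cite{lwc} is exact whenever
$q-1$ is a prime power. For unimodular coefficients and $q\ge13$, its extremal
signals all come from cyclic projective planes. Taking $\eps\le1/(cN)$ with
$c>2$ fixed reduces the worst case to $\bigo(q\log N)$ shifts, as long as the
dynamic range is at most $N^{\bigo(q)}$.

Three questions remain. We do not know whether a near-linear bound holds at
$\eps=1/(2N)$. We do not know whether the term $\log\kappa$ can be removed from
Theorem~\ref{thm:over}, as it was for derivatives. Finally, we do not know
whether Theorem~\ref{thm:mult} needs any dependence on the degree. Removing it
would answer the question of Koiran and Skomra in full.

\end{document}
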